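# CHAOS AND EXACT CONVERGENCE RATES OF AN OVER-RELAXED HAGER–ZHANG PROJECTION SCHEME NEAR SOLUTIONS WITH SCALAR JACOBIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Waziri, Ahmed, Halilu and Sabi'u tuned two Hager–Zhang projection schemes for monotone equations by means of condition numbers, with numerical stability in view. We ask whether the resulting iterations are stable at an interior solution where the mapping is $C^3$ and its Jacobian is a positive multiple of the identity. Suppose that the backtracking is coarse enough and that the relaxed step overshoots, as happens with the published parameters on two of the published test problems. Under explicit nondegeneracy conditions, the first scheme is then chaotic from a set of starting points of density one at the solution. The error has an exact root rate, the ratios of successive errors have an atomless limit distribution, and perturbations grow exponentially relative to the error. When the line search uses a single step length, the limiting dynamics is a generalized Boole transformation. In that case we obtain the rate in closed form and a central limit theorem for the iteration count, and we show that the overshoot condition is sharp. A horseshoe survives all $C^1$-small perturbations that fix the solution.

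**Mathematics Subject Classification.** 65H10, 65K05, 90C30, 37E05, 37N40.

**Keywords.** Monotone equations, projection method, convergence rate, Boole transformation, Lyapunov exponent.

## 1. Introduction

Many large models lead to a system

$$g(x)=0,\qquad x\in\Omega,\tag{1.1}$$

where $\Omega\subset\mathbf R^n$ is closed and convex and $g:\mathbf R^n\to\mathbf R^n$ is continuous and monotone. A standard matrix-free approach combines a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [20]. The Hager–Zhang (HZ) directions [7, 8] were used in this way in [19, 23]. They contain a free parameter, which is commonly selected, as in [3], to make the matrix that generates the direction well conditioned.

Waziri *et al.* [24] obtained two schemes by this principle, on the grounds that good conditioning improves numerical stability. They proved global convergence, and noted in their Remark 4.13 that the runs are sensitive to the starting point. Later work on this class of methods weakens the assumptions for convergence [9] and bounds the linear rate from above under an error bound (see [11] and its references). Such bounds do not give the actual rate, or the dependence of a run on its starting point.

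We ask whether the tuned iterations are stable when the problem itself is perfectly conditioned, that is, when $g'(x^*)=aI$ at the solution $x^*$. Two features of [24] prompt the question.

(i) Several of its test problems apply one scalar function to every coordinate and have such a Jacobian.

(ii) The parameter of its first scheme is derived for a symmetrized matrix but is used in a nonsymmetric one. Near such a solution the first matrix tends to the identity and the second does not.

The fine behavior of gradient methods has a long history. Akaike [2] and Forsythe [6] showed that renormalized steepest descent on a quadratic approaches a two-cycle. Pronzato *et al.* [16, 17] treated renormalized algorithms as dynamical systems, expressed rates as ergodic averages, and reported period doubling, chaos and faster convergence under relaxation. We adopt their point of view. Van den Doel and Ascher [22] gave numerical evidence of chaos in faster gradient methods. Chaos has also been established for gradient descent with large steps, on orbits that do not settle at a minimizer or on the boundary of the region of convergence [4, 10, 15]. We know of no earlier proof of chaos, or of a limit law for the iteration count, for convergent runs of a conjugate gradient projection method.

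Our results are local. They concern an interior solution with scalar Jacobian, and they require the conditions on the parameters and the nondegeneracy conditions stated in Sections 2 and 3.

- If the relaxed step overshoots, the first scheme has an exact root rate and a positive Lyapunov exponent, from a set of starting points of density one at $x^*$ (Theorem 3.4 and Corollary 3.5). This holds for the nonlinear problem, with the actual line search, in every dimension $n\ge2$.
- If, in addition, only one step length is used, the rate is explicit and the iteration count is asymptotically normal (Theorem 3.6).
- If that single step undershoots, the error ratios converge. They also converge for the second scheme with its published parameters (Proposition 3.7).
- Topological chaos persists for nearby mappings with the same solution, whose Jacobians need not be scalar (Theorem 3.9).

The starting observation is that one iteration acts on a certain angle by a generalized Boole transformation. The invariant Cauchy law and the Lyapunov exponent of that transformation are known [1, 13, 21]. The new parts are its appearance here, the treatment of the switching caused by the line search, and the passage to nonlinear problems.

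Section 2 derives and analyzes the limiting map. Section 3 contains the convergence results, and Section 4 applies them to test problems of [24]. Section 5 concludes.

## 2. Preliminaries and the limiting map

Norms are Euclidean unless stated otherwise, and $|\cdot|$ applied to a set is Lebesgue measure. We write $g_k=g(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $\tilde y_{k-1}=g_k-g_{k-1}+cs_{k-1}$. The direction matrices of [24] are $E_0=I$ and

$$E_k=I-\frac{s_{k-1}\tilde y_{k-1}^T}{s_{k-1}^T\tilde y_{k-1}}+\theta_k\frac{\|\tilde y_{k-1}\|^2s_{k-1}s_{k-1}^T}{(s_{k-1}^T\tilde y_{k-1})^2},\qquad \theta_k=\Theta\left(\frac{s_{k-1}^T\tilde y_{k-1}}{\|s_{k-1}\|\|\tilde y_{k-1}\|}\right).\tag{2.1}$$

The first scheme (NIHZPM) has $\Theta(\varsigma)=\max\{2\varsigma^2,\vartheta\}$, with $\vartheta=1.2$ in the experiments. The second (NEHZPM) has $\Theta(\varsigma)=\max\{\varsigma,\sigma\}$, with $\sigma=0.28$. We allow any $\Theta$ that agrees with a smooth function on a left neighborhood of $1$, and put

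$$\theta=\Theta(1).$$

The published choices thus give $\theta=2$ and $\theta=1$, respectively. The original HZ choice $\Theta\equiv2$ is also covered.

**Algorithm 1** ([24], with zero tolerance).

**Input:** $x_0\in\Omega$, $c,\eta>0$, $\bar\sigma,\gamma\in(0,1)$, $\Lambda\in(0,2)$. Put $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise put $d_k=-E_kg_k$.

**Step 2:** Let $t_k$ be the largest of the *trial steps* $t=\bar\sigma\gamma^i$, $i\ge0$, for which

$$-g(x_k+td_k)^Td_k\ge\eta t\|d_k\|^2.\tag{2.2}$$

**Step 3:** Put $z_k=x_k+t_kd_k$. If $g(z_k)=0$, stop. Otherwise put

$$x_{k+1}=\Pi_\Omega\left[x_k-\Lambda\frac{g(z_k)^T(x_k-z_k)}{\|g(z_k)\|^2}g(z_k)\right],$$

increase $k$ by one and return to Step 1.

**Assumption 2.1.** *We have $n\ge2$, $x^*\in\operatorname{int}\Omega$ and $g(x^*)=0$. The mapping $g$ is $C^3$ near $x^*$, and $g'(x^*)=aI$ with $a>0$.*

This makes $g$ monotone near $x^*$, which is all the monotonicity we need. In the lemmas and proofs we translate $x^*$ to $0$.

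**Assumption 2.2.** *We have $\theta\ge2$, $\gamma\theta\le1$, and $(a+\eta)t\notin\{1,1/\theta\}$ for every trial step $t$.*

Let $t_-$ be the largest trial step with $\theta(a+\eta)t<1$, and $t_+$ the largest with $(a+\eta)t<1$. Since $\gamma\theta\le1$, either $t_+=t_-$ or $t_+=t_-/\gamma$. For a trial step $t$ put

$$\tau_t=at,\qquad p_t=1-\theta\tau_t,\qquad q_t=1-\tau_t,\qquad\Delta_t=(\theta-1)\tau_t,$$

$$P_t=p_t(1-\Lambda\theta\tau_t),\qquad Q_t=q_t(1-\Lambda\tau_t),\qquad\alpha_t=\frac{|P_t|}{\Delta_t},\qquad\beta_t=\frac{|Q_t|}{\Delta_t}.$$

We omit the subscript for $t=t_-$ and write the subscript $+$ for $t=t_+$. Finally, put

$$m=1-\Lambda\theta\tau,\qquad m_0=1-\Lambda\tau_+ .$$

When the error is parallel to the preceding step, an iteration multiplies it by $m$, to leading order.

**Assumption 2.3** (overshoot). *We have $m<0$.*

For $k\ge1$, let $\psi_k\in[0,\pi/2]$ be the angle between the lines spanned by $x_k-x^*$ and $s_{k-1}$.

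### 2.1. The angle map

We call one iteration for $g(x)=ax$ and $\Omega=\mathbf R^n$, from arbitrary nonzero $x_k$ and $s_{k-1}$, the *model step*.

**Lemma 2.4.** *Let Assumption 2.2 hold and let $PQP_+Q_+\ne0$. In the model step, $t_k$ is a function $t(\psi_k)$ of the angle. If $t_+=t_-$, this function is the constant $t_-$. Otherwise it equals $t_-$ for $\psi<\psi_c$ and $t_+$ for $\psi\ge\psi_c$, where*

$$\tan^2\psi_c=\frac{\theta(b\theta-1)}{1-b},\qquad b=(a+\eta)t_+.$$

*Moreover, $\psi_{k+1}=F(\psi_k)$ and $\|x_{k+1}\|=M(\psi_k)\|x_k\|$, where, with $u=\tan\psi$ and $t=t(\psi)$,*

$$\tan F(\psi)=\frac{\Delta_tu}{|P_t+Q_tu^2|},\qquad M(\psi)^2=\frac{\Delta_t^2u^2+(P_t+Q_tu^2)^2}{(p_t^2+q_t^2u^2)(1+u^2)}.\tag{2.3}$$

*The function $M$ takes its values in a compact subset of $(0,1)$ and is constant on no interval.*

*Proof.* Here $\tilde y_{k-1}$ is parallel to $e=s_{k-1}/\|s_{k-1}\|$, so $E_k=I+(\theta-1)ee^T$. The step takes place in a plane containing $x_k$ and $e$. After scaling, choose orthonormal coordinates in which $e=(\pm1,0)$ and $x_k=(1,u)$. The case $u=\infty$ is read as $x_k=(0,1)$. Test (2.2) becomes

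$$\theta+u^2\ge(a+\eta)t\,(\theta^2+u^2),\tag{2.4}$$

which gives the assertion about $t_k$.

Next, $z_k=(p_t,q_tu)$, and $s_k$ is parallel to $z_k$. Direct calculation gives

$$z_k^Tx_{k+1}=(1-\Lambda)z_k^Tx_k+\Lambda\|z_k\|^2=P_t+Q_tu^2,$$

$$\det(z_k,x_{k+1})=\det(z_k,x_k)=-\Delta_tu.$$

This proves (2.3), and $\inf M>0$ follows from $P_tQ_t\ne0$. We also have

$$\|x_{k+1}\|^2=\|x_k\|^2-2\Lambda z_k^T(x_k-z_k)-\Lambda(2-\Lambda)\frac{(z_k^T(x_k-z_k))^2}{\|z_k\|^2}.\tag{2.5}$$

By (2.2), $az_k^T(x_k-z_k)\ge\eta\|x_k-z_k\|^2\ge\eta\tau^2\|x_k\|^2$. Hence $\sup M<1$.

At $u^2=-p_t^2/q_t^2$ the numerator of $M^2$ equals $-\Lambda(2-\Lambda)p_t^2\Delta_t^2/q_t^2\ne0$. So this rational function has a pole and is not constant. □

**Lemma 2.5.** *Under Assumptions 2.2 and 2.3, $P_tQ_t<0$ for $t=t_\pm$, and therefore*

$$\tan F(\psi)=\frac{u}{|\alpha_t-\beta_tu^2|}.\tag{2.6}$$

*Furthermore, $\alpha<1/2$. The angle $\psi_p=\arctan\sqrt{\alpha/\beta}$ is smaller than $\psi_c$ whenever the latter is defined.*

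*Proof.* We have $1/2<1/\Lambda<\theta\tau<1$ and $\Lambda\tau<\Lambda/\theta<1$. Thus $P<0<Q$. Also $|P|<(1-\theta\tau)(2\theta\tau-1)\le1/8$ and $\Delta\ge\theta\tau/2>1/4$, so $\alpha<1/2$.

If $t_+\ne t_-$, then $1>b>\tau_+\ge\theta\tau>1/\Lambda$. This gives $Q_+<0<P_+$, and

$$\frac\alpha\beta=\frac{1-\theta\tau}{1-\Lambda\tau}\cdot\frac{\Lambda\theta\tau-1}{1-\tau}<\frac{b\theta-1}{1-b}<\tan^2\psi_c.\qquad\square$$

In the variable $\varsigma=\cot\psi$, formula (2.6) reads $\varsigma\mapsto|\alpha_t\varsigma-\beta_t/\varsigma|$. Up to sign, this is the generalized Boole transformation. The line search switches between at most two such maps.

### 2.2. Ergodic properties

In this subsection Assumptions 2.2 and 2.3 hold. Let $S$ be the finite set consisting of $0$, $\pi/2$, the angle $\psi_c$ if it is defined, and the *poles*, at which the denominator in (2.6) vanishes. On each component of $[0,\pi/2]\setminus S$, the functions $F$ and $\log M$ extend analytically to the closure. By Lemma 2.5, $F$ has the following covering property.

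**(C)** One-sided neighborhoods of a pole are mapped onto one-sided neighborhoods of $\pi/2$, and these onto one-sided neighborhoods of $0$. The interval $(0,\psi_p)$ is mapped increasingly onto $(0,\pi/2)$, with $\tan F(\psi)\ge\alpha^{-1}\tan\psi$.

**Lemma 2.6.** *There are a smooth diffeomorphism $H:[0,\pi/2]\to[0,1]$ and $\kappa>1$ such that $T=H\circ F\circ H^{-1}$ satisfies $|T'|\ge\kappa$ outside $H(S)$.*

*Proof.* Choose $A>1$ with $2A\sqrt{\alpha_t\beta_t}>1$ for $t=t_\pm$. For small $\varepsilon>0$ put

$$W(u)=\min\{u/\varepsilon,\,1,\,A/u\}.$$

The length element $W(u)\,du/u$ is a positive continuous multiple of $d\psi$ on $[0,\pi/2]$. With $\hat u=\tan F(\psi)$, the map $F$ stretches it by the factor

$$\mathcal E=\frac{\alpha_t+\beta_tu^2}{|\alpha_t-\beta_tu^2|}\cdot\frac{W(\hat u)}{W(u)}.$$

The first fraction exceeds $1$, and $W(u)\le1$. There are three cases.

Case 1. $W(\hat u)=1$. Then $u$ lies in a compact subset of $(0,\infty)$. On that set the first fraction, and hence $\mathcal E$, is bounded below by a constant greater than $1$.

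Case 2. $W(\hat u)=A/\hat u$. Then $\mathcal E\ge A(\alpha_t+\beta_tu^2)/u\ge2A\sqrt{\alpha_t\beta_t}>1$.

Case 3. $W(\hat u)=\hat u/\varepsilon$. Then $\hat u\le\varepsilon$, so $u$ is near $0$ or near $\infty$. Near $0$ we have $\hat u\ge u/\alpha$ and $W(u)\le u/\varepsilon$, so $\mathcal E\ge2$. Near $\infty$ we have $\hat u\ge1/(\beta_+u)$ and $W(u)\le A/u$. Thus $\mathcal E\ge1/(\beta_+A\varepsilon)\ge2$ for small $\varepsilon$.

Hence $\inf\mathcal E>1$. This remains true when the density of the length element is replaced by a close enough smooth approximation. Let $H$ be the normalized primitive of that approximation. □

We use the following result of Lasota and Yorke ([12], Theorem 1 and its proof). Let $T$ be a piecewise $C^2$ interval map with $\inf|T'|>1$, and let $\mathcal P$ be its transfer operator. Then the Cesàro averages of $\mathcal P^kf$ converge in $L^1$ to an invariant function of bounded variation, for every $f\in L^1$. In addition,

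$$\sup_k\|\mathcal P^k1\|_\infty<\infty.\tag{2.7}$$

**Lemma 2.7.** *The map $F$ has exactly one absolutely continuous invariant probability $\mu$, and $\mu$ is ergodic. The orbit of Lebesgue-almost every angle is equidistributed with respect to $\mu$.*

*Proof.* Existence follows from the result just quoted. For uniqueness we argue as Li and Yorke [14] do. An invariant density has bounded variation, so the set where it is positive contains an interval. Up to null sets, that set is forward invariant. By Lemma 2.6, the interval grows under iteration until its interior contains a pole or $\psi_c$. In the first case, (C) shows that the density is positive almost everywhere. In the second case, it is positive almost everywhere near $\psi_c$.

Therefore no two absolutely continuous invariant probabilities are mutually singular. This implies ergodicity and uniqueness.

The set $Z$ of angles whose orbits are not equidistributed satisfies $F^{-1}Z=Z$ and $\mu(Z)=0$. Hence $|Z|=k^{-1}\sum_{j<k}|F^{-j}Z|\to\frac\pi2\mu(Z)=0$. □

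We can now define

$$\rho=\exp\int\log M\,d\mu\in(0,1),\qquad\chi=\int\log|F'|\,d\mu\ge\log\kappa>0.\tag{2.8}$$

These numbers depend only on $a,\theta,\Lambda,\bar\sigma,\gamma,\eta$. In particular, they depend neither on $n$ nor on $c$.

## 3. Convergence results of the methods

Write $r_k=\|x_k\|$, $\omega_k=x_k/r_k$ and $e_k=s_{k-1}/\|s_{k-1}\|$. Constants denoted by $C$ do not depend on the iteration index or on $r_0$.

### 3.1. Local estimates

**Lemma 3.1.** *Let Assumption 2.2 hold and let $PQP_+Q_+\neq0$. There are $C_0\ge1$, $\varepsilon_0>0$ and $\nu\in(0,1)$ with the following property. Let $r_0>0$, and let $g$ be any mapping with $g(0)=0$ that is $C^1$ and satisfies $\|g'-aI\|\le\varepsilon\le\varepsilon_0$ on the ball $\{\|x\|\le C_0r_0\}\subset\Omega$. Then $\Pi_\Omega$ is never active, $t_0=t_+$, and*

$$C_0^{-1}r_k\le r_{k+1}\le\nu r_k\qquad(k\ge0).\tag{3.1}$$

*Suppose also that $k\ge1$ and $|\psi_k-\psi_c|>C_0\varepsilon$, a condition that is void if $t_+=t_-$. Then the line search is decided by strict inequalities, $t_k=t(\psi_k)$, and*

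$$|\psi_{k+1}-F(\psi_k)|+\left|\log\frac{r_{k+1}}{r_k}-\log M(\psi_k)\right|\le C_0\varepsilon.\tag{3.2}$$

*Under Assumption 2.1, $\varepsilon$ may be replaced by $Cr_{k-1}$ in this last assertion.*

*Proof.* Put $J(x)=\int_0^1g'(\varsigma x)\,d\varsigma$ and $\bar J_k=\int_0^1g'(x_{k-1}+\varsigma s_{k-1})\,d\varsigma$. Then $g(x)=J(x)x$ and $\tilde y_{k-1}=\|s_{k-1}\|(\bar J_k+cI)e_k$. The factor $\|s_{k-1}\|$ cancels in (2.1).

For fixed $t$, the vector $z_k/r_k$ and both sides of (2.2) divided by $r_k^2$ are therefore smooth functions of $\omega_k$, $e_k$ and the matrices $\bar J_k$, $J(x_k)$, $J(z_k)$. For $t=t_\pm$ the same holds for $e_{k+1}=-g(z_k)/\|g(z_k)\|$, for $\omega_{k+1}$ and for $\log(r_{k+1}/r_k)$. Indeed, $P_tQ_t\ne0$ keeps the model values of $z_k/r_k$ and $x_{k+1}/r_k$ away from zero.

Proceed by induction on $k$. All trial points have norm $O(r_k)$, so the three matrices are within $\varepsilon$ of $aI$. Each of the above quantities is thus within $O(\varepsilon)$ of its model value.

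After division by $1+u^2$, test (2.4) holds with a uniform margin for $t_-$ and fails with a uniform margin for $t>t_+$. For $t_+\ne t_-$, the difference of its two sides has a single, simple zero at $\psi_c$. This gives $t_k\in\{t_-,t_+\}$, the lower bound in (3.1), the assertion about the line search, and (3.2).

For an accepted step, the model trial point $z$ satisfies $az^T(x_k-z)\ge(\eta\tau^2-O(\varepsilon))r_k^2$. So (2.5) gives the upper bound in (3.1), and the projection is inactive. For $k=0$ the same argument with $E_0=I$ gives $t_0=t_+$ and $x_1=m_0x_0+O(\varepsilon r_0)$, where $0<|m_0|<1$.

Finally, step $k$ involves $g'$ only on a ball of radius $O(r_{k-1})$. □

From now on, Assumptions 2.1–2.3 hold and $r_0$ is small, unless stated otherwise. If $0<\psi_k<\pi/2$, let $V_k$ be the $n\times2$ matrix with orthonormal columns whose first column is $\pm e_k$ and for which

$$\omega_k=V_k(\cos\psi_k,\sin\psi_k)^T.$$

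When the run depends on a real parameter, a dot denotes the derivative with respect to that parameter, and we put

$$D_k=\max\left\{\|\dot V_k\|_F+\frac{|\dot r_k|}{r_k},\ \frac{\|\dot x_{k-1}\|}{r_{k-1}}\right\}.$$

**Lemma 3.2.** *Let $x_{k-1}$ and $x_k$ be $C^1$ functions of the parameter. Suppose that $\psi_k$ and $F(\psi_k)$ are at distance at least $\varrho$ from $S$, and that $r_{k-1}/\varrho$ is sufficiently small. Then $x_{k+1}$ is $C^1$, and*

$$|\dot\psi_{k+1}-F'(\psi_k)\dot\psi_k|\le Cr_{k-1}\varrho^{-2}(D_k+|\dot\psi_k|),\tag{3.3}$$

$$D_{k+1}\le D_k+C|\dot\psi_k|+Cr_{k-1}\varrho^{-2}(D_k+|\dot\psi_k|).\tag{3.4}$$

*Proof.* By Lemma 3.1, the step length is locally constant. Since $g\in C^3$, the proof of that lemma shows that

$$\big(\omega_{k+1},e_{k+1},\log(r_{k+1}/r_k)\big)=\Phi(\omega_k,e_k;r_k,x_{k-1}),$$

where $\Phi$ is $C^2$ and $\Phi(\,\cdot\,;0,0)$ is the model step. The true and model values differ by $O(r_{k-1})$. Their parameter derivatives differ by $O(r_{k-1}(D_k+|\dot\psi_k|))$.

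Where $\psi$ is at distance at least $\varrho/2$ from $0$ and $\pi/2$, the map $(\omega,e)\mapsto(\psi,V)$ has first derivatives $O(\varrho^{-1})$ and second derivatives $O(\varrho^{-2})$. Hence the derivative of $(\psi_{k+1},V_{k+1},\log r_{k+1})$ differs by $O(r_{k-1}\varrho^{-2}(D_k+|\dot\psi_k|))$ from that of its model value

$$\big(F(\psi_k),\ V_k\mathcal O(\psi_k),\ \log r_k+\log M(\psi_k)\big).$$

Here $\mathcal O(\psi)$ is a $2\times2$ orthogonal matrix with first column parallel to $(p_t\cos\psi,q_t\sin\psi)^T$. It has bounded derivative outside $S$.

It remains to use $\|\dot V_k\mathcal O\|_F=\|\dot V_k\|_F$ and $\|\dot x_k\|/r_k\le D_k+|\dot\psi_k|$. □

Because $d_0=-g_0$, a run that starts near the solution has $\psi_1$ close to $0$, which is a repelling fixed point of $F$. The next lemma describes how the nonlinearity drives the angle away from it. For a unit vector $\omega$, put

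$$w=\frac1{2a}(I-\omega\omega^T)g''(x^*)[\omega,\omega],\qquad K=\frac{\tau_+-q_+^2}{q_+m_0}-\frac{(\tau-p^2)m_0}{\Delta+pm^2},\qquad\lambda=\frac1\alpha.\tag{3.5}$$

For fixed $t_\pm$, the constant $K$ is a rational function of $a$. At $\tau_+=1$ its first term has a pole. Its second term does not, because there either $\tau=\gamma$ and $p\ge0$, or $\tau=1$ and $\Delta+pm^2=(\theta-1)(1-m^2)<0$. So $K$ vanishes for only finitely many $a$.

**Lemma 3.3.** *Let $Kw\ne0$, and take $x_0=r\omega$ with parameter $r$. There is $\bar\varepsilon>0$ such that the following holds for all large $N$, whenever $0<\varepsilon_N:=\lambda^{N-1}r\le\bar\varepsilon$. The first $N$ line searches are decided by strict inequalities, $x_1,\dots,x_N$ are $C^1$ in $r$, $\psi_N<\psi_p$, and*

$$C^{-1}\varepsilon_N\le\psi_N\le C\varepsilon_N,\qquad C^{-1}\varepsilon_N\le r\dot\psi_N\le C\varepsilon_N,\qquad rD_N\le C.\tag{3.6}$$

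*Proof.* Call $X\perp\omega$ the *slope* of the vector $h(\omega+X)$. Write $x_k=h_k(\omega+X_k)$, let $X_k-U_k$ be the slope of $s_{k-1}$, and put $\zeta_k=(h_k,h_{k-1},U_k,X_k)$.

While $\zeta_k$ is small, $t_k=t_-$. As in Lemma 3.1, $\zeta_{k+1}=\Psi(\zeta_k)$ for a $C^2$ map with $\Psi(0)=0$. Also, $h_{k+1}/h_k$ is a $C^2$ function of $\zeta_k$ whose value at $0$ is $m$.

We compute modulo $O(\|\zeta_k\|^2)$. The slope of $g_k$ is $X_k+h_kw$. The vector $E_kg_k-g_k$ is parallel to $s_{k-1}$, and its $\omega$-component is $ah_k(\theta-1+O(\|\zeta_k\|))$. So the slope of $z_k$ is

$$X_k+\frac{\Delta U_k-\tau h_kw}{p}.$$

Adding $ph_kw$ gives the slope $\hat X$ of $g(z_k)$, which is also that of $s_k$. The identity $x_{k+1}=x_k+s_k$ gives $h_{k+1}U_{k+1}=h_k(X_k-\hat X)$. As $\lambda=-\Delta/(pm)$, the linear part $L=\Psi'(0)$ is given by

$$h_{k+1}=mh_k,\qquad U_{k+1}=\lambda U_k+\frac{\tau-p^2}{pm}h_kw,\qquad X_{k+1}=X_k+(1-m)U_{k+1}.\tag{3.7}$$

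The same calculation with $E_0=I$ and $t_0=t_+$ shows that $\zeta_1$ is $C^2$ in $r$, vanishes at $r=0$, and satisfies

$$h_1=m_0r+O(r^2),\qquad U_1=\frac{\tau_+-q_+^2}{q_+m_0}\,rw+O(r^2).$$

Summing a geometric series in (3.7), we find that the $U$-component of $L^{k-1}\dot\zeta_1(0)$ is $(K\lambda^{k-1}+O(1))w$.

The map $L$ is block triangular, with the distinct scalar diagonal blocks $m,0,\lambda I,I$. It is therefore diagonalizable, and its operator norm is $\lambda$ for a suitable vector norm. In that norm, a step multiplies $\|\zeta_k\|$ and $\|\dot\zeta_k\|$ by at most $\lambda(1+C\|\zeta_k\|)$.

Put $\varepsilon_k=\lambda^{k-1}r$. If $\bar\varepsilon$ is small, induction gives $\|\zeta_k\|+r\|\dot\zeta_k\|\le C\varepsilon_k$ for $k\le N$, with $C$ independent of $\bar\varepsilon$. Since $\sum_{k\le N}\lambda^{N-k}\varepsilon_k^2=O(\varepsilon_N^2)$, both $\zeta_N$ and $r\dot\zeta_N$ equal $rL^{N-1}\dot\zeta_1(0)+O(\varepsilon_N^2)$. In particular, both $U_N$ and $r\dot U_N$ are of the form

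$$\varepsilon_N\big(Kw+O(\varepsilon_N+\lambda^{-N})\big).$$

The matrix $V_N$ and the ratio $\psi_N/\|U_N\|$ are smooth functions of $X_N$, $\|U_N\|$ and $U_N/\|U_N\|$. The ratio equals $1$ when the first two arguments vanish. For small $\bar\varepsilon$ and large $N$, this proves the bounds on $\psi_N$ and $r\dot\psi_N$, and gives $r\|\dot V_N\|_F\le C$.

Lastly, $r\dot h_k/h_k=1+O(\sum_{j\le k}\varepsilon_j)$. Thus $r\|\dot x_k\|/r_k\le C$ for $k\le N$, and $rD_N\le C$ follows. □

### 3.2. The chaotic regime

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold and let $K\ne0$. Let $\omega$ be a unit vector such that $g''(x^*)[\omega,\omega]$ is not a multiple of $\omega$. There is a measurable set $\mathcal R\subset(0,\infty)$ with*

$$|(0,R)\setminus\mathcal R|=O(R^{5/4})\qquad(R\to0)$$

*such that, for every $r\in\mathcal R$, the run from $x_0=x^*+r\omega$ has the following properties.*

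(i) *$\|x_k-x^*\|^{1/k}\to\rho$.*

(ii) *The angles $\psi_k$ are equidistributed with respect to $\mu$. The ratios $\|x_{k+1}-x^*\|/\|x_k-x^*\|$ are equidistributed with respect to the image of $\mu$ under $M$, which has no atoms.*

(iii) *Each $x_k$ is differentiable with respect to $r$, and*

$$\frac1k\log\frac{\|\partial_rx_k\|+\|\partial_rx_{k-1}\|}{\|x_k-x^*\|}\longrightarrow\chi>0.$$

*Proof.* We match most orbits of the model with true runs, and show that the matching almost preserves length. The tools, an invariant cone and shadowing, are standard in hyperbolic dynamics.

*Step 1: Setting.* Fix a large $N$, and put $\epsilon=\bar\varepsilon\lambda^{1-N}$ and $I_N=[\epsilon/\lambda,\epsilon]$. All constants below are independent of $N$. Write $v_j=H(\psi_{N+j})$.

By (3.6), $r\mapsto v_0$ maps $I_N$ diffeomorphically onto an interval $Y$, with derivative between $C^{-1}/\epsilon$ and $C/\epsilon$. We take $v_0\in Y$ as the parameter. Then $D_N\le C$, and $r_{N+j-1}\le\epsilon\nu^j$ by (3.1). Put

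$$\varrho_j=\frac{\epsilon^{1/4}}{(j+1)^2},\qquad\delta_j=\frac{\epsilon^{1/2}}{(j+1)^2}.$$

Uniformly in $j$, we have $\epsilon\nu^j=O(\epsilon^{1/2}\delta_j)$ and $\delta_j=O(\epsilon^{1/4}\varrho_{j+1})$.

Let $\mathcal G$ consist of those $v\in Y$ that are at distance at least $\delta_0$ from the ends of $Y$, have an equidistributed orbit, and satisfy $\operatorname{dist}(T^jv,H(S))\ge\varrho_j$ for all $j\ge0$. By (2.7) and Lemma 2.7,

$$|Y\setminus\mathcal G|=O(\epsilon^{1/4}).\tag{3.8}$$

*Step 2: Shadowing.* Fix $v\in\mathcal G$. Put $B_j=[T^jv-\delta_j,T^jv+\delta_j]$, and let $W_j$ be the set of parameters for which $v_i\in B_i$ for all $i\le j$. We claim that $W_j$ is a compact interval, that $v_j:W_j\to B_j$ is a $C^1$ diffeomorphism, and that

$$D_{N+j}\le\Gamma|\dot v_j|\quad\text{on }W_j\tag{3.9}$$

for a suitable constant $\Gamma$. For $j=0$ this holds if $\Gamma$ is large.

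Assume the claim for $j$. On $W_j$, both $v_j$ and $Tv_j$ are at distance at least $\varrho_{j+1}/2$ from $H(S)$. Lemmas 3.1 and 3.2, written in the coordinate $H$, give

$$|v_{j+1}-Tv_j|\le C\epsilon\nu^j,\tag{3.10}$$

$$|\dot v_{j+1}-T'(v_j)\dot v_j|\le\epsilon_j(\Gamma+1)|\dot v_j|,\qquad D_{N+j+1}\le\big(\Gamma+C_1+\epsilon_j(\Gamma+1)\big)|\dot v_j|.\tag{3.11}$$

Here $\epsilon_j=C\epsilon^{1/2}\nu^j(j+2)^4$, and $C_1$ does not depend on $\Gamma$.

Fix $\Gamma\ge2(C_1+1)/(\kappa-1)$. For large $N$ we have $\epsilon_j(\Gamma+1)\le\min\{1,(\kappa-1)/2\}$ for all $j$. Then $|\dot v_{j+1}|\ge\frac{\kappa+1}2|\dot v_j|$, and (3.9) follows for $j+1$. By (3.10), the image $v_{j+1}(W_j)$ contains the interval about $T^{j+1}v$ of radius $\kappa\delta_j-C\epsilon\nu^j>\delta_{j+1}$. This proves the claim.

Since $\sum_j(\epsilon_j+\delta_j)=O(\epsilon^{1/2})$, estimate (3.11) also gives

$$\dot v_j=(T^j)'(v)\,\big(1+O(\epsilon^{1/2})\big)\quad\text{on }W_j,\tag{3.12}$$

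uniformly in $j$. The intervals $W_j$ therefore shrink to a single parameter $\Upsilon(v)$.

At this parameter, the bounded sequence $l_j=|v_j-T^jv|$ satisfies $l_j\le\kappa^{-1}(l_{j+1}+C\epsilon\nu^j)$. Iterating this inequality gives

$$|v_j(\Upsilon(v))-T^jv|\le C\epsilon\nu^j.\tag{3.13}$$

*Step 3: Measure.* We show that for distinct $v,\tilde v\in\mathcal G$,

$$|\Upsilon(v)-\Upsilon(\tilde v)|=|v-\tilde v|\,\big(1+O(\epsilon^{1/2})\big).\tag{3.14}$$

Let $j$ be the first index with $|T^jv-T^j\tilde v|\ge\delta_j/(8\sup|T'|)$. It exists because $T$ expands. By (3.13),

$$|v_j(\Upsilon(v))-v_j(\Upsilon(\tilde v))|=|T^jv-T^j\tilde v|\,\big(1+O(\epsilon^{1/2})\big).\tag{3.15}$$

If $j=0$, this is (3.14).

If $j\ge1$, then $|T^iv-T^i\tilde v|\le\delta_i/2$ for all $i\le j$, because $\delta_{j-1}\le4\delta_j$. By (3.13), $\Upsilon(\tilde v)$ belongs to the interval $W_j$ constructed for $v$. On the segment between $v$ and $\tilde v$, the derivative of $T^j$ is $(T^j)'(v)(1+O(\sum_i\delta_i))$. Applying the mean value theorem to both sides of (3.15), and using (3.12), we obtain (3.14).

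By (3.8) and (3.14), $|Y\setminus\Upsilon(\mathcal G)|=O(\epsilon^{1/4})$. Let $\mathcal R$ be the union, over all large $N$, of the radii in $I_N$ that correspond to $\Upsilon(\mathcal G)$. Then $|I_N\setminus\mathcal R|=O(\epsilon^{5/4})$, and summation over $N$ gives the stated bound.

*Step 4: Conclusion.* Let $r\in\mathcal R$ correspond to $\Upsilon(v)$, and put $\psi=H^{-1}(v)$. The angles $\psi_{N+i}$ and $F^i\psi$ lie in the same component of the complement of $S$. By (3.2) and (3.13),

$$\log r_{N+j}=\log r_N+\sum_{i<j}\log M(F^i\psi)+O(1),\tag{3.16}$$

and the errors in the individual terms tend to zero. The orbit of $\psi$ is equidistributed, so (i) and (ii) follow. The image of $\mu$ has no atoms because $M$ is piecewise analytic and constant on no interval.

By (3.1) and (3.9), $(\|\dot x_k\|+\|\dot x_{k-1}\|)/r_k\le C|\dot\psi_k|$ for $k\ge N$. The reverse inequality holds with another constant, because $\psi_k$ is a Lipschitz function of $(\omega_k,e_k)$ and $\|s_{k-1}\|\ge(1-\nu)r_{k-1}$. Finally, (3.12) gives $k^{-1}\log|\dot\psi_k|\to\chi$. This proves (iii). □

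**Corollary 3.5.** *Let the hypotheses of Theorem 3.4 hold for at least one $\omega$. If $x_0$ is drawn uniformly from the ball of radius $R$ about $x^*$, then* (i)–(iii) *hold with probability tending to $1$ as $R\to0$.*

*Proof.* The vectors $\omega$ for which $g''(x^*)[\omega,\omega]$ is a multiple of $\omega$ form a proper algebraic cone. So Theorem 3.4 applies to almost every direction. Integrate in polar coordinates and use dominated convergence. □

**Theorem 3.6.** *In the setting of Theorem 3.4, suppose that $t_+=t_-$, and put $\xi=\sqrt{(1-\alpha)/\beta}$. Under $\mu$, the variable $u=\tan\psi$ has density $2\xi/(\pi(\xi^2+u^2))$ on $(0,\infty)$, and*

$$\rho=\frac{(\theta-1)\tau}{1-\theta\tau+(1-\tau)\xi},\qquad\chi=\log\left(1+2\sqrt{\alpha(1-\alpha)}\right).\tag{3.17}$$

*Let $r$ have any probability density that vanishes outside $\mathcal R$, and let $k(\varepsilon)$ be the first index with $\|g_k\|\le\varepsilon$. Then, as $\varepsilon\to0$,*

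$$\frac{k(\varepsilon)-\log\varepsilon/\log\rho}{\sqrt{\log(1/\varepsilon)}}\ \longrightarrow\ \mathcal N\left(0,\frac{\Sigma^2}{|\log\rho|^3}\right)\quad\text{in distribution}.\tag{3.18}$$

*The constant $\Sigma^2\ge0$ does not depend on the density, and it is positive if $\rho\ne|m|$.*

*Proof.* The invariant law and the value of $\chi$ are known [1, 21]. We recall their derivation, since it also yields $\rho$.

The function $f(u)=u/(\alpha-\beta u^2)$ maps the upper half-plane into itself and fixes $i\xi$. Hence it preserves harmonic measure at $i\xi$, which is the Cauchy law of scale $\xi$. As $f$ is odd, Lemma 2.7 identifies $\mu$.

Under this law, Poisson's formula gives $\mathbb E\log|u-z|=\log|i\xi-z|$ for $\operatorname{Im}z\le0$. Consequently,

$$\mathbb E\log|\alpha-\beta u^2|=\log(\alpha+\beta\xi^2)=0,\qquad\mathbb E\log(A^2+B^2u^2)=2\log(A+B\xi)\quad(A,B>0).$$

By (2.3),

$$M^2=\frac{\Delta^2(\alpha-\beta u^2)^2}{p^2+q^2u^2}\cdot\frac{1+f(u)^2}{1+u^2},\qquad|F'|=\frac{\alpha+\beta u^2}{(\alpha-\beta u^2)^2}\cdot\frac{1+u^2}{1+f(u)^2}.$$

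By invariance, the logarithm of the last factor in each formula has mean zero. This proves (3.17).

For (3.18) we use the following classical facts about a $C^2$ expanding circle map and a Hölder observable. The centered Birkhoff sums, divided by $\sqrt j$, converge in distribution to some $\mathcal N(0,\Sigma^2)$ under the absolutely continuous invariant probability. The variance vanishes only if the centered observable is the coboundary of a continuous function [18]. The same limit holds under every probability that is absolutely continuous with respect to the invariant one [5].

By Lemma 2.6, $f$ is an analytic expanding map of the circle $\mathbf R\cup\{\infty\}$, and $\log M$ is analytic on that circle. At the fixed point $u=0$ we have $M=|m|$. So $\Sigma=0$ would force $\rho=|m|$.

Conditionally on $r\in I_N$, the angle $\psi$ in (3.16) has an absolutely continuous law, by (3.14). It follows that $(\log r_k-k\log\rho)/\sqrt k\to\mathcal N(0,\Sigma^2)$, first conditionally and then unconditionally.

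By (3.1), $k(\varepsilon)$ differs by a bounded amount from the first index with $r_k\le\varepsilon$. That index is at most $k$ exactly when $r_k\le\varepsilon$. This gives (3.18). □

### 3.3. The regular regime and persistence

The next result shows that, for a single step length, $m=0$ is the exact threshold. It also covers the second scheme of [24].

**Proposition 3.7.** *Let Assumption 2.1 hold, together with one of the following conditions in place of Assumptions 2.2 and 2.3.*

(a) *Assumption 2.2 holds, $t_+=t_-$ and $m>0$.*

(b) *$\theta=1$, $m_0\ne0$, and $(a+\eta)t\ne1$ for every trial step $t$.*

*Then $\|x_{k+1}-x^*\|/\|x_k-x^*\|$ converges for every $x_0\ne x^*$ sufficiently near $x^*$. In case* (b) *the limit is $|m_0|$.*

*Proof.* (a) Now $P,Q>0$. By Lemma 3.1, $u_k=\tan\psi_k$ satisfies $u_{k+1}=f(u_k)+o(1)$, with the bounded function $f(u)=u/(\alpha+\beta u^2)$. By (3.2), it is enough to show that $u_k$ converges.

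If $\alpha\ge1$, then $f(u)<u$ for $u>0$. The number $l=\limsup u_k$ satisfies $l\le\max_{[0,l]}f$, so $l=0$.

If $\alpha<1$, put $\xi=\sqrt{(1-\alpha)/\beta}$ and $u=\xi e^\varsigma$. Then

$$\left|\log\frac{f(u)}\xi\right|=\left|\log\big(\alpha e^{-\varsigma}+(1-\alpha)e^\varsigma\big)\right|<|\varsigma|\qquad(\varsigma\ne0).$$

Unless $u_k\to0$, some interval $\{|\varsigma|\le A\}$ with $A>0$ is visited infinitely often. It is mapped into its own interior, so it eventually traps the sequence. The preceding argument, applied to $\limsup|\varsigma_k|$, now gives $u_k\to\xi$.

(b) Here $E_k=I+O(r_{k-1})$. The argument for $k=0$ in Lemma 3.1 therefore applies at every step. It gives $x_{k+1}=m_0x_k+O(r_{k-1}r_k)$. □

**Remark 3.8.** The rule $\theta_k=2\cos^2\angle(s_{k-1},\tilde y_{k-1})$ was derived in [24] for the symmetric matrix $A_k=E_k-\tilde y_{k-1}s_{k-1}^T/(s_{k-1}^T\tilde y_{k-1})$. For $\theta=2$ we have $A_k=I+O(r_{k-1})$, so the proof of (b) applies to the direction $-A_kg_k$. The algorithm uses $E_k=I+e_ke_k^T+O(r_{k-1})$ instead. Thus the chaos is produced by a matrix whose condition number tends to $2$, and restoring the omitted rank-one term removes it.

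The last theorem does not require the perturbed mapping to have a scalar Jacobian.

**Theorem 3.9.** *Let the hypotheses of Theorem 3.4 hold. There are a closed ball $B\subset\Omega$ about $x^*$, a segment $\mathcal L\subset B$, a number $\varepsilon>0$, integers $k_0,\ell\ge1$, and disjoint compact intervals $Z_0,Z_1\subset(0,\pi/2)$ with the following property. Let $\tilde g\in C^1(B)$ satisfy $\tilde g(x^*)=0$ and $\sup_B\|\tilde g'-g'\|\le\varepsilon$. For every sequence $(i_j)_{j\ge0}$ of zeros and ones, there is $x_0\in\mathcal L$ whose run for $\tilde g$ converges to $x^*$ and satisfies*

$$\psi_{k_0+j\ell}\in Z_{i_j}\qquad(j\ge0).$$

*Proof.* By (C), for large $\ell$ there are two short open intervals, one on each side of $\psi_p$, that $F^\ell$ maps homeomorphically onto $(0,\pi/2)$. Their earlier images avoid $S$. Choose a compact interval $Z\subset(0,\pi/2)$ containing both. Inside them choose compact intervals $Z_0,Z_1$ with $Z\subset\operatorname{int}F^\ell(Z_i)$.

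Likewise, there are a compact interval $Z'$, as near $0$ as we wish, and an integer $\ell'$ such that $Z\subset\operatorname{int}F^{\ell'}(Z')$ and the earlier images avoid $S$. By (3.6), we can fix $Z'$ so that, for every large $N$, the angle $\psi_N$ of the runs for $g$ covers a neighborhood of $Z'$ as $r$ ranges over a compact subinterval of $(0,\bar\varepsilon\lambda^{1-N}]$.

Take $B$ and $\varepsilon$ small. Then Lemma 3.1 applies to $\tilde g$, with as small an error as we wish, for all starting points in a smaller ball. Consider a family of such runs, continuous up to index $k$, in which $\psi_k$ maps a parameter interval onto $Z_0$ or $Z_1$. By (3.2), the next $\ell$ steps use the step lengths of the model and are continuous in the parameter. By the intermediate value theorem, $\psi_{k+\ell}$ covers $Z$. The same holds for $Z'$ and $\ell'$.

Now fix $N$ so large that the segment $\mathcal L$ given by the above radii lies in the smaller ball. Its first $N$ line searches are decided by strict inequalities. After decreasing $\varepsilon$, the first $N$ steps for $\tilde g$ are therefore continuous on $\mathcal L$, and $\psi_N$ still covers $Z'$.

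Put $k_0=N+\ell'$. Since $Z\supset Z_0\cup Z_1$, induction gives nested compact subsegments $\mathcal L_j$ that $\psi_{k_0+j\ell}$ maps onto $Z_{i_j}$. Any point of $\bigcap_j\mathcal L_j$ has the required angles, and its run converges by (3.1). □

## 4. Applications to the test problems

The first scheme is run in [24] with $\theta=2$, $\Lambda=1.9$, $\bar\sigma=0.6$, $\gamma=0.48$ and $\eta=0.01$. Thus $\gamma\theta\le1$, and Assumption 2.3 holds exactly when

$$\frac1{3.8\,t}<a<\frac1{2t}-0.01\qquad\text{for some }t=0.6\cdot0.48^i,\quad i\ge0.$$

The first three windows are approximately $(0.439,0.823)$, $(0.914,1.726)$ and $(1.904,3.607)$. On a logarithmic scale, the windows asymptotically fill the fraction $\log1.9/\log(1/0.48)\approx87\%$ of the large values of $a$. In each window, Assumption 2.2 and the condition $K\ne0$ exclude only finitely many values.

Suppose that $g$ applies a scalar function $\varphi$ to every coordinate, and that $\varphi''\ne0$ at its zero. Then $g''(x^*)[\omega,\omega]$ is a nonzero multiple of the vector of squared entries of $\omega$. So the condition on $\omega$ in Theorem 3.4 fails only for the finitely many unit vectors whose nonzero entries are all equal. Along those directions the run stays on a line, and its error ratios tend to $|m|$.

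Table 1 lists three examples, each with an interior solution and $\varphi''\neq0$ there. The entries are rounded values of the formulas above and do not come from experiments. The mapping in Problem 4.4 is not globally monotone, which does not affect local statements.

**Table 1.** Constants of the first scheme, and the limiting error ratio of the second.

| $\varphi(x)$ | $a$ | $t_-$ | $t_+$ | $m$ | $K$ | Second scheme |
|---|---|---|---|---|---|---|
| $e^x-2$ (Problem 4.10 of [24]) | 2 | 0.13824 | 0.288 | −0.051 | −9.87 | 0.094 |
| $x-2\sin\lvert x-1\rvert$ (Problem 4.4 of [24]) | 2.887 | 0.13824 | 0.288 | −0.517 | −7.76 | 0.580 |
| $0.4(e^x-2)$ | 0.8 | 0.6 | 0.6 | −0.824 | 4.50 | 0.088 |

Theorems 3.4 and 3.9 and Corollary 3.5 apply to all three examples, for every $n\ge2$. Theorem 3.6 applies to the third. There $\alpha\approx0.0687$ and $\xi\approx3.126$, so

$$\rho\approx0.288,\qquad e^\chi\approx1.506,\qquad\Sigma>0.$$

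**Remark 4.1.** In the third example, a constant starting vector near the solution gives the rate $0.824$, while most starting vectors near the solution give $0.288$. As the tolerance tends to zero, the former needs about $6.4$ times as many iterations. Constant vectors make up four of the eight starting points listed in [24] and eight of the ten in [9]. On separable problems of this kind they can measure the rate on an unstable invariant line, which may be far from the typical rate.

## 5. Conclusion

A well-conditioned direction matrix does not ensure a regular iteration, even at a solution with scalar Jacobian. Under Assumptions 2.1–2.3 and the stated nondegeneracy conditions, the first HZ scheme of [24] converges chaotically, at an exact ergodic rate, from most nearby starting points. For a single step length the rate is explicit and the iteration count is asymptotically normal. The sensitivity is measured relative to the current error, so it is consistent with the convergence theorem of [24].

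We have not shown that the exceptional radii in Theorem 3.4 form a null set. For nonscalar Jacobians we have proved only the topological statement of Theorem 3.9. The case of two step lengths without overshoot also remains open.
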